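# Which Shock Size Does a Linear Local Projection Measure?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonlinear model the average response to a structural shock depends on the size of the shock, whereas a linear local projection (LP) returns one slope. We ask to which size this slope refers. The slope is a convex average of the responses per unit of shock size, in every model, if and only if the shock distribution is infinitely divisible. The weights are then given by its Kolmogorov measure. For every other distribution there is a model in which the LP has the wrong sign for shocks of all sizes and at all horizons. We derive sharp bounds on the slope given bounds on the responses, and we determine when the responses pin down the slope at all. Finally, we show that time aggregation nearly restores the convex average. If the shock is a sum of $n$ i.i.d. surprises, the error is at most a universal constant times $1/n$, relative to the largest marginal effect. This rate is sharp and holds uniformly over all distributions with finite variance.

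JEL codes: C14, C22, C32

Keywords: impulse response, local projection, shock size, sign reversal, infinite divisibility, time aggregation.

## 1 Introduction

Linear local projections (Jordà, 2005) are often the benchmark against which nonlinear impulse responses are judged. Gonçalves, Herrera, Kilian, Pesavento and Kelanemer Holban (2026), henceforth GHKPK, develop a semiparametric estimator of the average response function $\mathrm{ARF}_h(\delta)$. This is the expected effect on $y_{t+h}$ of adding $\delta$ to the structural shock at date $t$. They propose comparing their estimate with the linear LP as a check on the linear approximation. In their application to motor vehicle sales, the two estimates at times differ in sign.

Such a comparison requires a value of $\delta$, and the LP does not supply one. It is tempting to assume that the LP slope is at least the response, per unit, to a shock of *some* size, or an average of such responses. In this paper, we determine when this is true. We obtain four results, none of which restricts the functional form of the outcome equation.

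First, the slope is a convex average of $\mathrm{ARF}_h(\delta)/\delta$ in every model if and only if the shock is infinitely divisible. Measured in standard deviations, the shock sizes being averaged have mean equal to the skewness of the shock and second moment equal to its excess kurtosis. For any other shock distribution, there is a model in which every positive shock raises the expected outcome and every negative shock lowers it, but the LP slope is negative at all horizons.

Second, we find the exact range of slopes compatible with given bounds on $\mathrm{ARF}_h(\delta)/\delta$. It is governed by a single number, the negative mass of a signed Kolmogorov measure.

Third, the function $\mathrm{ARF}_h(\cdot)$ determines the slope if and only if the characteristic function of the shock has no simple real zero. Otherwise, the response can be exactly proportional to $\delta$ while the LP estimates an arbitrary number.

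Fourth, we quantify the failure. Many monthly or quarterly shocks are built by summing high-frequency surprises. For a sum of $n$ i.i.d. surprises, we construct nonnegative weights on shock sizes that reproduce the slope up to an error of order $1/n$. The bound is uniform over all distributions with finite variance, however skewed, sparse or discrete, and its order cannot be improved. This is the technically hardest result of the paper.

Our paper is related to the literature on the causal content of linear regressions. Yitzhaki (1996), Rambachan and Shephard (2021) and Kolesár and Plagborg-Møller (2025) show that the slope is a convex average of *marginal* effects over *baseline values* of the shock, whatever its distribution. Winkler (2026) extends this analysis to state-dependent LPs, and Vianna (2026) studies the efficiency of these weights. We instead keep the baseline at its actual distribution, as the ARF does, and average over the *size* of the perturbation. Gonçalves et al. (2021, 2024) and You (2026) compare LPs with responses to finite shocks in parametric nonlinear models. With Gaussian shocks, the slope is known to be the response to an infinitesimal shock. Nikolaishvili (2026) tests whether the ARF is proportional to $\delta$. Our third result says when proportionality validates the linear LP.

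One ingredient of our first result is known in probability. The covariance identity for infinitely divisible laws appears in Houdré, Pérez-Abreu and Surgailis (1998) and Arras and Houdré (2019). The latter also show that it characterizes these laws. In the form closest to ours, the zero bias transform of $\varepsilon$ (Goldstein and Reinert, 1997) equals $\varepsilon$ plus an independent uniformly rescaled term exactly when $\varepsilon$ is infinitely divisible. This result of Goldstein and Schmock is stated in Goldstein and Kemp (2024, equation (1.8)). Laws with signed Lévy measures are studied by Lindner, Pan and Sato (2018). Our aggregation bound is in the spirit of Kolmogorov's uniform limit theorem (Arak and Zaitsev, 1988), which concerns a different distance and is not used here. To our knowledge, the link with impulse responses, the sign reversal, the sharp bounds, the criterion for determining the slope and the uniform $1/n$ rate are new.

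Section 2 sets out the model, and Section 3 defines the objects being compared. Section 4 contains the exact results and Section 5 the results on time aggregation. Section 6 covers state-dependent responses, Section 7 gives illustrations, and Section 8 concludes. Proofs are in Appendices A and B.

## 2 Framework

We work with the structural model of GHKPK,

$$
x_t=\phi(\mathbf z_{t-1})+\varepsilon_{1t},\qquad y_t=\mu(x_t,\mathbf z_{t-1},\varepsilon_{2t}),
$$

where $\mathbf z_{t-1}$ collects lags of $(x_t,y_t)$. The shocks are i.i.d., mutually independent and independent of the past. We write $\varepsilon$ for a generic copy of $\varepsilon_{1t}$. Its distribution $F$ has mean zero, variance $\sigma^2\in(0,\infty)$ and characteristic function $\psi$.

Let $y_{t+h}(e)$ be the potential outcome obtained by setting $\varepsilon_{1t}=e$ and leaving the past and all other shocks unchanged. Let $g_h(e)=E[y_{t+h}(e)]$. The LP slope $\beta_h$ is the population coefficient on $x_t$ in a regression of $y_{t+h}$ on $x_t$ and controls $w_{t-1}$.

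**Assumption 1.**

(i) $E[y_{t+h}^2]<\infty$, $E|y_{t+h}(\varepsilon_{1t}+\delta)|<\infty$ for every $\delta$, and $g_h$ is Lipschitz.

(ii) The controls are square integrable functions of $\mathbf z_{t-1}$ whose linear span contains the constants and $\phi(\mathbf z_{t-1})$.

Part (i) allows for kinks and is relaxed in Remark 1. Part (ii) ensures that the LP isolates the right shock. It holds if $x_t$ is an observed shock, or if $\phi$ is linear and the lags are included.

**Example 2.1 (Nonlinearly transformed regressor).** For a Lipschitz function $g$ and $0<\rho<1$, let

$$
x_t=\varepsilon_{1t},\qquad y_t=\rho y_{t-1}+g(x_t)+\varepsilon_{2t},
$$

with $\varepsilon_{2t}$ of finite variance. Then $g_h=\rho^h g$ up to an additive constant.

This example shows that every Lipschitz function can occur as $g_0$. Several of our counterexamples lie in the smaller class $\mathcal G_0$ of functions $g(x)=bx+f(x)$ with $f'$ smooth and compactly supported. These depart from linearity by a smooth bounded term.

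## 3 Population impulse response functions

**Definition 1** (GHKPK). The average response function is $\mathrm{ARF}_h(\delta)=E[y_{t+h}(\varepsilon_{1t}+\delta)-y_{t+h}(\varepsilon_{1t})]$.

For a Lipschitz function $g$ and $\delta\neq0$, define

$$
R_g(\delta)=\frac{E[g(\varepsilon+\delta)-g(\varepsilon)]}{\delta},\qquad \beta(g)=\frac{E[\varepsilon g(\varepsilon)]}{\sigma^2}.
$$

Independence of the shocks gives $\mathrm{ARF}_h(\delta)/\delta=R_{g_h}(\delta)$. The residual from projecting $x_t$ on $w_{t-1}$ is $\varepsilon_{1t}$, so $\beta_h=\beta(g_h)$.

We define $R_g(0)$ as the limit of $R_g(\delta)$ when it exists. If $F$ has a density or $g'$ is continuous, then $R_g$ is continuous on $\mathbb R$ and $R_g(0)=E[g'(\varepsilon)]$.

Both objects are averages of marginal effects. Let $\zeta$ be uniform on $[0,1]$ and independent of $\varepsilon$. Fubini's theorem gives

$$
\beta(g)=\int g'(x)\,\omega(x)\,dx,\qquad R_g(\delta)=\int g'(x)\,k_\delta(x)\,dx. \tag{1}
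$$

Here $\omega(x)=E[\varepsilon 1\{\varepsilon>x\}]/\sigma^2$ is Yitzhaki's weight function, which is also the zero bias density of $\varepsilon$, and $k_\delta$ is the density of $\varepsilon+\zeta\delta$. Our question is whether $\omega$ is a mixture of the $k_\delta$.

**Definition 2.** A finite signed measure $\nu$ on $\mathbb R$ is a *signed Kolmogorov measure* of $F$ if

$$
\psi(s)=\exp\left\{\sigma^2\int\frac{e^{is\delta}-1-is\delta}{\delta^2}\,\nu(d\delta)\right\}\quad\text{for all } s, \tag{2}
$$

where the integrand is $-s^2/2$ at $\delta=0$. We let $N(F)$ be the total negative mass of $\nu$, and set $N(F)=\infty$ if no such measure exists.

Differentiating twice shows that

$$
\int e^{is\delta}\,\nu(d\delta)=-\frac{(\log\psi)''(s)}{\sigma^2}. \tag{3}
$$

Hence $\nu$ is unique and $\nu(\mathbb R)=1$.

Recall that $F$ is *infinitely divisible* if, for every $n$, it is the law of a sum of $n$ i.i.d. variables. By Kolmogorov's representation theorem (Gnedenko and Kolmogorov, 1954), a law with mean zero and finite variance is infinitely divisible if and only if (2) holds with $\nu\ge0$. This is the case $N(F)=0$, and we then call $\nu$ the Kolmogorov measure.

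## 4 Identification

We first ask when the LP averages the responses to shocks of different sizes.

**Theorem 4.1.** *The following are equivalent.*

*(a) $F$ is infinitely divisible.*

*(b) There is a probability measure $\nu$ such that $\beta(g)=\int R_g(\delta)\,\nu(d\delta)$ for every Lipschitz $g$.*

*(c) There is no Lipschitz $g$ with $R_g(\delta)>0$ for all $\delta\ne0$ and $\beta(g)<0$.*

*If they hold, $\nu$ is the Kolmogorov measure of $F$. If $F$ also has a density, then for each $g$ there is a $\delta^*\in\mathbb R$ with $\beta(g)=R_g(\delta^*)$.*

*If they fail, there is a $g\in\mathcal G_0$ for which the model of Example 2.1 satisfies*

$$
\frac{\mathrm{ARF}_h(\delta)}{\delta}\ge\rho^h\quad\text{and}\quad\beta_h=-\rho^h\qquad\text{for all }\delta\neq0\text{ and all }h\ge0 .
$$

The weights depend on neither the horizon nor the outcome variable. They put all their mass on one size $\delta_0\neq0$ if and only if $\varepsilon/\delta_0$ is a centered Poisson variable. They put all their mass on zero if and only if $\varepsilon$ is Gaussian.

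If $F$ is infinitely divisible with a finite fourth moment, differentiating (3) at zero gives

$$
\int\frac{\delta}{\sigma}\,\nu(d\delta)=\text{skewness of }\varepsilon,\qquad
\int\frac{\delta^2}{\sigma^2}\,\nu(d\delta)=\text{excess kurtosis of }\varepsilon. \tag{4}
$$

For instance, an LP on such a shock with excess kurtosis 25 describes perturbations whose root mean square size is five standard deviations. A response to a one standard deviation shock may then be a poor point of comparison.

The sign reversal is consistent with the convexity of $\omega$ in (1). It requires marginal effects of both signs. These can be arranged so that the negative ones dominate under $\omega$, while the positive ones dominate under every $k_\delta$.

**Remark 1.** When $F$ is infinitely divisible, the proof shows that $\omega$ is the $\nu$-mixture of the $k_\delta$. By Tonelli's theorem, (b) therefore extends to every locally absolutely continuous $g$ with $E[|g(\varepsilon)|(1+|\varepsilon|)]<\infty$ and $\int|g'|\,\omega<\infty$, with $R_g(0)$ read as $E[g'(\varepsilon)]$. These are the conditions of Kolesár and Plagborg-Møller (2025, Proposition 1).

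**Remark 2.** Suppose the researcher observes only a component $m_t$ of the shock. That is, $\varepsilon_{1t}=m_t+\eta_t$, where $m_t$ has mean zero and is independent of $\eta_t$, the past and all other shocks. Applying the theorem to $x\mapsto E[g_h(x+\eta_t)]$ shows that, if $m_t$ is infinitely divisible, the LP that instruments $x_t$ with $m_t$ averages $\mathrm{ARF}_h(\delta)/\delta$ using the Kolmogorov measure of $m_t$. The law of $\eta_t$ does not affect the weights.

The next result gives the exact price of departing from infinite divisibility.

**Theorem 4.2.** *Let $l<r$. Over all Lipschitz $g$ with $l\le R_g(\delta)\le r$ for every $\delta\ne0$,*

$$
\inf\beta(g)=l-(r-l)N(F),\qquad \sup\beta(g)=r+(r-l)N(F).
$$

*The same holds if $g$ is restricted to $\mathcal G_0$. If $N(F)<\infty$, then $\beta(g)=\int R_g\,d\nu$ for every Lipschitz $g$, where $\nu$ is the signed Kolmogorov measure.*

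When $N(F)=\infty$, responses that are arbitrarily close to proportional are thus compatible with an arbitrarily large slope. This happens whenever $\psi$ has a real zero, since (2) is then impossible. One may still hope that *exactly* proportional responses are recovered by the LP. The answer depends on the order of the zeros.

**Theorem 4.3.** *The following are equivalent.*

*(a) Any two Lipschitz functions $g$ with the same $R_g$ have the same $\beta(g)$. Equivalently, $R_g\equiv b$ implies $\beta(g)=b$.*

*(b) There is no real $s$ with $\psi(s)=0$ and $\psi'(s)\neq0$.*

*If they fail, then for all real $b$ and $b'$ there is a smooth Lipschitz $g$ with $R_g\equiv b$ and $\beta(g)=b'$.*

Together, the three theorems sort shock distributions into four classes.

| Shock distribution | Relation of $\beta_h$ to $\mathrm{ARF}_h(\delta)/\delta$ |
|---|---|
| $N(F)=0$ | Convex average |
| $0<N(F)<\infty$ | Average with some negative weights |
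| $N(F)=\infty$, no simple zero of $\psi$ | Determined, but not bounded by bounds on the responses |
| $\psi$ has a simple zero | Not determined |

## 5 Time aggregation

The counterexamples in Section 4 may require marginal effects that are much larger than the average responses. To measure the failure on a meaningful scale, we compare it with the largest marginal effect, $\mathrm{Lip}(g)=\|g'\|_\infty$.

**Definition 3.** The *LP gap* $\Delta(F)$ is the supremum, over $g$ with $\mathrm{Lip}(g)\le1$, of the distance from $\beta(g)$ to the interval $[\inf_{\delta\ne0}R_g(\delta),\ \sup_{\delta\ne0}R_g(\delta)]$.

The gap does not depend on the units of the shock. By Theorem 4.1, it is zero exactly for infinitely divisible laws. If $\mathrm{ARF}_h(\delta)/\delta\ge l$ for all $\delta\neq0$, then $\beta_h\ge l-\Delta(F)\,\mathrm{Lip}(g_h)$.

**Proposition 5.1.** *For every $F$,*

$$
\sup_{s\ne0}\left\{\frac{|\psi'(s)|}{\sigma^2|s|}-|\psi(s)|\right\}\le\Delta(F)\le\frac{(E|\varepsilon|)^2}{\sigma^2}\le P(\varepsilon\ne0).
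$$

*The largest possible gap is $1$. It is attained when $\varepsilon=\pm1$ with equal probabilities.*

Narrative shocks that equal zero in most periods therefore have a small gap. Our main quantitative result concerns shocks of the form

$$
\varepsilon=X_1+\dots+X_n,
$$

where the surprises $X_j$ are i.i.d. with law $G$, so that $F=G^{*n}$. By (2), $G$ and $G^{*n}$ have the same signed Kolmogorov measure if either has one. Aggregation therefore never removes the negative weights in Theorem 4.2. Nevertheless, a different set of weights, all nonnegative, becomes almost exact.

**Theorem 5.1.** *There is a universal constant $C$ with the following property. For every $G$ with mean zero and finite positive variance, there is a probability measure $\nu_G$ on $\mathbb R\setminus\{0\}$ such that, for every $n\ge1$ and $F=G^{*n}$,*

$$
\left|\beta(g)-\int R_g(\delta)\,\nu_G(d\delta)\right|\le\frac{C}{n}\,\mathrm{Lip}(g)\quad\text{for every Lipschitz } g. \tag{5}
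$$

*Moreover, for every $n\geq1$,*

$$
\frac1{7n}\le\sup_G\Delta(G^{*n})\le\min\left\{\frac Cn,\ \frac1{\sqrt n}\right\}. \tag{6}
$$

*The lower bound remains valid if $G$ must have a positive density $f$ with $f(x-\delta)/f(x)$ bounded in $x$ for each $\delta$.*

The bounded density ratio in the last sentence passes to $G^{*n}$. It is the condition that GHKPK impose on their Riesz representer.

The weights are explicit and do not depend on $n$. Draw three independent surprises and sort them. Let $a\le b$ be the two spacings and let $c=a+b$. Put $\tau=1$ if the upper spacing is at least as long as the lower one, and $\tau=-1$ otherwise. If $c>0$, set

$$
\gamma_a=0,\qquad\gamma_b=b,\qquad\gamma_c=c-\frac{3a^2(b+c)}{c^2}.
$$

For each of the three distances $d=a,b,c$, place mass

$$
\frac{d(d+\tau\gamma_d)}{12\operatorname{Var}(X_1)}\ \text{ at } d\qquad\text{and}\qquad\frac{d(d-\tau\gamma_d)}{12\operatorname{Var}(X_1)}\ \text{ at } -d. \tag{7}
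$$

If $c=0$, place no mass. Then $\nu_G$ is the expectation of this random measure.

The construction has to meet two requirements. For lattice surprises the shock sizes must respect the lattice, which is why we use differences of draws. The weights must also reproduce the skewness in (4), even though third moments need not exist. We achieve this within each triple: the total mass and first moment of (7) are proportional to Fisher's unbiased estimators of the second and third cumulants.

**Remark 3.** Theorem 5.1 is not a consequence of the central limit theorem. A fixed centered gamma law is of the form $G^{*n}$ for every $n$, so $G^{*n}$ does not approach normality uniformly in $G$. For the same reason, the usual reading of $\beta_h$ as the response to an infinitesimal shock admits no uniform error bound that tends to zero.

**Remark 4.** By (1), inequality (5) is a statement about the zero bias transform. For every sum $S$ of $n$ i.i.d. centered variables with finite variance, the zero bias law of $S$ is within total variation distance $C/n$ of the law of $S+\zeta Y$. Here $S$, $\zeta$ and $Y\sim\nu_G$ are independent.

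## 6 Conditional impulse response functions

Let $S_{t-1}$ be a discrete function of $\mathbf z_{t-1}$, such as a recession indicator. Define $\mathrm{CAR}_h(\delta,j)$ as in Definition 1, but conditionally on $S_{t-1}=j$. Let $\beta_h(j)$ be the slope of the fully interacted state-dependent LP in state $j$.

The shock has law $F$ in every state. If Assumption 1 holds conditionally on each state, our results therefore apply to the function $e\mapsto E[y_{t+h}(e)\mid S_{t-1}=j]$. In particular, for infinitely divisible shocks,

$$
\beta_h(j)=\int\frac{\mathrm{CAR}_h(\delta,j)}{\delta}\,\nu(d\delta), \tag{8}
$$

with the same $\nu$ in all states. This holds even if the shock affects future states.

Gonçalves et al. (2024) show that with an endogenous state and Gaussian shocks, the LP recovers the response to an infinitesimal shock but in general not to a large one. Formula (8) identifies the estimand for all infinitely divisible shocks.

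## 7 Illustrations

### 7.1 Infinitely divisible shocks

The following weights can be read from (2) and (4). Student's $t$ distribution is infinitely divisible by Grosswald (1976).

| Shock | Weights $\nu$ on shock sizes |
|---|---|
| Gaussian | Point mass at $0$ |
| Centered compound Poisson with jumps $J$ | $\delta^2P(J\in d\delta)/E[J^2]$ |
| Centered gamma with scale $\theta$ | Density $\delta e^{-\delta/\theta}/\theta^2$ on $\delta>0$ |
| Laplace with scale $\theta$ | Density $\lvert\delta\rvert e^{-\lvert\delta\rvert/\theta}/(2\theta^2)$ |
| Student's $t$ with $k>4$ degrees of freedom | Symmetric, with variance $6\sigma^2/(k-4)$ |

With gamma shocks the LP uses only responses to positive perturbations, although the shock takes both signs.

GHKPK simulate $t$ shocks with ten degrees of freedom and unit variance. Subject to the integrability conditions in Remark 1, their state-dependent LP estimates the average (8) over a symmetric distribution of sizes with standard deviation one. The persistent bias that they document is the difference between this average and the response at $\delta=1$.

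### 7.2 Sign reversals

A non-Gaussian infinitely divisible law has $E[e^{c\varepsilon^2}]=\infty$ for all $c>0$ (Sato, 1999, Theorem 26.1). Sign reversals are therefore possible for every bounded shock and every non-normal finite mixture of normals. The latter include shocks drawn from two volatility regimes.

**Example 7.1 (Event indicator).** Let $\varepsilon$ be a centered Bernoulli variable with success probability $p<1/2$, and let $q=1-p$. Expanding $\log(1+(p/q)e^{is})$ gives

$$
\nu(\{k\})=\frac{(-1)^{k+1}k\,(p/q)^k}{pq}\quad(k\geq1),\qquad N(F)=\frac{2pq}{(1-2p)^2}.
$$

**Example 7.2 (Size nonlinearity).** Let $\sigma=1$, and let $\kappa_3$ and $\kappa_4$ be the skewness and excess kurtosis. For the cubic $g(x)=x^3-2\kappa_3x^2+bx$, direct calculation gives

$$
R_g(\delta)=(b+3-\kappa_3^2)+(\delta-\kappa_3)^2,\qquad\beta(g)=(b+3-\kappa_3^2)+(\kappa_4-\kappa_3^2).
$$

Whenever $\kappa_4<\kappa_3^2$, a suitable $b$ makes every $R_g(\delta)$ positive and the slope negative.

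**Example 7.3 (Proportional responses).** Let $\varepsilon$ be a fair random sign plus independent scaled $t$ noise with finite variance and characteristic function $\psi_0$. This shock satisfies the bounded density ratio condition. Its characteristic function $\psi(s)=\psi_0(s)\cos s$ has a simple zero at $\pi/2$. In Example 2.1, take

$$
g(x)=x-\frac{2\sigma^2}{\psi_0(\pi/2)}\sin\frac{\pi x}{2}.
$$

Then $\mathrm{ARF}_h(\delta)=\rho^h\delta$ for all $\delta$ and $h$, exactly as in a linear model, but $\beta_h=-\rho^h$.

## 8 Concluding remarks

This paper characterized the shock distributions for which a linear LP summarizes the average responses to shocks of different sizes. Infinite divisibility is necessary and sufficient. For time-aggregated shocks, the summary is accurate to order $1/n$ under no condition on the surprises beyond a finite variance.

These results bear on the comparison of linear and semiparametric LPs. With an infinitely divisible shock, the relevant benchmark for the slope is the $\nu$-average of the responses. A population disagreement in sign at one value of $\delta$ then implies that $\mathrm{ARF}_h(\delta)/\delta$ itself changes sign with $\delta$. With other shocks, the disagreement can occur even though the responses show no sign or size nonlinearity at all.

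All our results concern population quantities. We have not studied estimation of the weights or the best constant in (5). The case of dependent or heterogeneous surprises also remains open.

## Appendix A. Proofs of results in Section 4

Write $\hat p(s)=\int e^{isx}p(x)\,dx$. Applying (1) to $g(x)=e^{isx}/(is)$ gives, for $s\neq0$,

$$
\hat\omega(s)=-\frac{\psi'(s)}{\sigma^2s},\qquad\hat k_\delta(s)=\psi(s)\,\frac{e^{is\delta}-1}{is\delta}. \tag{A.1}
$$

Let $H^1$ be the space of absolutely continuous functions $P$ with $P,P'\in L^2(\mathbb R)$. We use the classical Carlson–Beurling inequality: every $P\in H^1$ equals $\hat p$ for some $p\in L^1$, and

$$
\|p\|_1^2\le\|P\|_2\,\|P'\|_2. \tag{A.2}
$$

It follows from the Cauchy–Schwarz bound $\|p\|_1^2\le(\pi/\lambda)\int(\lambda^2+x^2)|p|^2dx$ by optimizing over $\lambda>0$ and applying Plancherel's theorem.

The first lemma is the signed version of the known zero bias characterization.

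**Lemma A.1.** *Let $K_\delta$ be the law of $\varepsilon+\zeta\delta$. A finite signed measure $\nu$ satisfies*

$$
\omega(x)\,dx=\int K_\delta(dx)\,\nu(d\delta) \tag{A.3}
$$

*if and only if it satisfies (2). In that case $\beta(g)=\int R_g\,d\nu$ for every Lipschitz $g$.*

**Proof.** By (A.1) and uniqueness of Fourier transforms, (A.3) is equivalent to

$$
\psi'(s)=\psi(s)\cdot i\sigma^2\int\frac{e^{is\delta}-1}{\delta}\,\nu(d\delta),
$$

where the integrand is $is$ at $\delta=0$. The coefficient of $\psi(s)$ is continuous, and it is the derivative of the exponent in (2). Since $\psi(0)=1$, this linear differential equation is equivalent to (2).

Suppose (A.3) holds. The measures $K_\delta$ with $\delta\ne0$ are absolutely continuous, and $K_0=F$. Hence either $\nu(\{0\})=0$ or $F$ has a density. In both cases $R_g$ is defined $|\nu|$-almost everywhere. Integrating $g'$ against (A.3) and using (1) proves the last claim. ∎

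**Lemma A.2.** *Let $M=\sup\{\beta(g):g\in\mathcal G_0,\ \sup_{\delta\neq0}|R_g(\delta)|\le1\}$. Then $M=1+2N(F)$. The supremum over all Lipschitz $g$ has the same value.*

**Proof.** If $N(F)<\infty$, then $\nu$ has total variation $1+2N(F)$. By Lemma A.1, both suprema are at most this number. It remains to show that $1+2N(F)\le M$ whenever $M<\infty$.

For $g(x)=bx+f(x)$ in $\mathcal G_0$, we have $R_g(\delta)=b+E[f'(\varepsilon+\zeta\delta)]$. This function is continuous. It tends to $b$ as $|\delta|\to\infty$ because $f$ is bounded. Thus $R_g$ belongs to the space $C(\mathbb R\cup\{\infty\})$ of continuous functions on the one-point compactification.

By homogeneity, $|\beta(g)|\le M\|R_g\|_\infty$ on $\mathcal G_0$. So $R_g\mapsto\beta(g)$ is a well-defined linear functional of norm at most $M$ on a subspace of $C(\mathbb R\cup\{\infty\})$. By the Hahn–Banach and Riesz theorems, it is represented by a signed measure on $\mathbb R\cup\{\infty\}$ of total variation at most $M$. Let $\nu$ be the restriction of this measure to $\mathbb R$.

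Taking $b=0$, so that $R_g(\infty)=0$, gives

$$
\int f'\omega\,dx=\iint f'\,dK_\delta\,\nu(d\delta)\quad\text{for every } f'\in C_c^\infty.
$$

This is (A.3). By Lemma A.1, $\nu$ is the signed Kolmogorov measure, and its total variation $1+2N(F)$ is at most $M$. ∎

**Proof of Theorem 4.1.** Kolmogorov's theorem and Lemma A.1 show that (a) implies (b). Clearly (b) implies (c).

Suppose (a) fails. Then $N(F)>0$. By Lemma A.2 and a change of sign, there are $g_1\in\mathcal G_0$ and $\beta_1>1$ with $|R_{g_1}|\le1$ and $\beta(g_1)=-\beta_1$. Put

$$
g(x)=\frac{2g_1(x)+(1+\beta_1)x}{\beta_1-1}.
$$

Then $g\in\mathcal G_0$, $R_g\ge1$ and $\beta(g)=-1$, so (c) fails. In Example 2.1, both quantities are multiplied by $\rho^h$ at horizon $h$.

Any $\nu$ as in (b) satisfies (A.3), as one sees by taking $g'\in C_c^\infty$. It is therefore the Kolmogorov measure. Finally, if $F$ has a density, $R_g$ is bounded and continuous on $\mathbb R$. Its range is an interval, and so contains its mean under $\nu$. ∎

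**Proof of Theorem 4.2.** The map $g\mapsto\frac{l+r}{2}x+\frac{r-l}{2}g$ is a bijection from $\{g:|R_g|\le1\}$ onto $\{g:l\le R_g\le r\}$, and it preserves $\mathcal G_0$. The first set is symmetric under $g\mapsto-g$. By Lemma A.2, the extreme slopes are $\frac{l+r}2\pm\frac{r-l}2(1+2N(F))$. The last claim is Lemma A.1. ∎

**Proof of Theorem 4.3.** Suppose $\psi(s_0)=0$ and $\psi'(s_0)\ne0$. Then $s_0\ne0$ and $\hat\omega(s_0)\neq0$. For $f(x)=\sin(s_0x+\theta)/s_0$, (A.1) gives $R_f\equiv0$ and $\beta(f)=\operatorname{Re}(e^{i\theta}\hat\omega(s_0))$. Choose $\theta$ so that $\beta(f)\neq0$. Then $g(x)=bx+(b'-b)f(x)/\beta(f)$ has the stated properties.

Now assume (b). By linearity, it suffices to show that $R_g\equiv0$ implies $\beta(g)=0$. The argument follows the Beurling–Pollard approach to spectral synthesis (Pollard, 1953).

If $R_g\equiv0$, then $x\mapsto E[g(\varepsilon+x)]$ is constant, so $E[g'(\varepsilon+x)]=0$ for almost every $x$. Hence $\int g'\,(F*p)\,dx=0$ for every complex $p\in L^1$. Let $\mathcal J$ be the $L^1$ closure of the functions $F*p$. Since $g'$ is bounded, it is enough to prove that $\omega\in\mathcal J$.

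Choose $\chi\in C_c^\infty$ equal to one near zero, with $\psi\ne0$ on its support. Since $\psi$ is twice continuously differentiable, $\chi/\psi\in H^1$. So $\chi/\psi=\hat p$ for some $p\in L^1$. Then $\chi\hat\omega$ is the Fourier transform of $F*(\omega*p)$, which lies in $\mathcal J$.

Let $P=(1-\chi)\hat\omega$. By (A.1), $P$ is continuously differentiable, and both $P$ and $P'$ are $O(1/|s|)$. So $P\in H^1$. By (b), $P$ vanishes wherever $\psi$ does.

For $\lambda>0$, obtain $P_\lambda$ by applying the map $y\mapsto\operatorname{sign}(y)(|y|-\lambda)_+$ to the real and imaginary parts of $P$. The derivative of a real $H^1$ function vanishes almost everywhere on its zero set. Dominated convergence therefore gives $P_\lambda\to P$ in $H^1$ as $\lambda\to0$.

Each $P_\lambda$ is supported in the compact set $\{|P|\ge\lambda\}$, on which $\psi\ne0$. Thus $P_\lambda/\psi\in H^1$, and $P_\lambda$ is the transform of an element of $\mathcal J$. By (A.2), so is $P$. Hence $\omega\in\mathcal J$. ∎

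## Appendix B. Proofs of results in Section 5

**Proof of Proposition 5.1.** For $g(x)=\sin(sx+\theta)/s$, we have $\mathrm{Lip}(g)=1$ and $|R_g|\le|\psi(s)|$. A suitable $\theta$ gives $\beta(g)=|\hat\omega(s)|$. This proves the lower bound.

For the upper bound we prove slightly more. Let $\varepsilon=X_1+\dots+X_n$ with i.i.d. terms of law $G$ and unit variance, and let $X$ be a further independent copy. Use the probability measure $\delta^2G(d\delta)$ as weights. Since $EX=0$ and the $n+1$ terms are exchangeable,

$$
\int R_g(\delta)\,\delta^2G(d\delta)=E[Xg(\varepsilon+X)]=\frac1nE[\varepsilon g(\varepsilon+X)].
$$

This differs from $\beta(g)=E[\varepsilon g(\varepsilon)]/n$ by at most $\mathrm{Lip}(g)\,E|\varepsilon|\,E|X|/n$. Therefore

$$
\Delta(G^{*n})\le\frac{E|\varepsilon|\,E|X|}{n}\le\frac1{\sqrt n}. \tag{B.1}
$$

The case $n=1$ and the Cauchy–Schwarz inequality give the stated upper bounds.

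Finally, let $\varepsilon=\pm1$. Define $g$ by $g(x)=x$ on $[-1,1]$ and $g(x+2)=-g(x)$. Then $\mathrm{Lip}(g)=1$, $R_g\equiv0$ and $\beta(g)=1$. ∎

We now turn to Theorem 5.1. By scaling, we may assume that $G$ has unit variance. Below, $C$ denotes a universal constant that may change from line to line. Let $X_1,X_2,X_3$ be independent with law $G$, let $D=X_1-X_2$, and define

$$
\xi(s)=E[e^{isX_1}],\qquad A(s)=E[X_1e^{isX_1}]=-i\xi'(s),
$$

$$
u(s)=1-|\xi(s)|^2=E[1-\cos sD],\qquad v(s)=E[\min(1,s^2D^2)].
$$

The variables $Z_j=e^{isX_j}-\xi(s)$ satisfy $E|Z_j|^2=u$ and $A=E[X_1Z_1]$. Using also $ED^2=2$, we obtain

$$
|\xi'|=|A|\le\sqrt u,\quad|A'|\le1,\quad|u'|\le2\sqrt u,\quad u\le\min(1,s^2,2v),\quad v\le2s^2. \tag{B.2}
$$

The masses in (7) are nonnegative. Indeed, $a\le c/2$ and $b\leq c$ give

$$
0\le\frac{3a^2(b+c)}{c^2}\le3a, \tag{B.3}
$$

so that $-c/2\le\gamma_c\le c$. The expected total mass is $E[a^2+b^2+c^2]/6=3ED^2/6=1$, and no mass is placed at zero. Thus $\nu_G$ is a probability measure on $\mathbb R\setminus\{0\}$. Put

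$$
B(s)=\int\frac{e^{is\delta}-1}{\delta}\,\nu_G(d\delta),\qquad r(s)=A(s)\overline{\xi(s)}-B(s).
$$

Both functions are continuously differentiable. The first lemma is the main step.

**Lemma B.1.** *For all $s$, $|r(s)|\le Cu(s)\sqrt{v(s)}$ and $|r'(s)|\le C\sqrt{u(s)v(s)}$.*

**Proof.** *Step 1: a formula for $r$.* Let $H(d)=e^{isd}-1$ and $Q(d)=\cos sd-1$. By independence and $EX_j=0$,

$$
A\bar\xi=E[(X_1-X_3)H(X_1-X_2)]=\frac16E\sum(X_i-X_k)H(X_i-X_j),
$$

where the sum runs over the six orderings $(i,j,k)$ of $(1,2,3)$. When $\tau=1$, the sum equals

$$
cH(b)+bH(c)-cH(-a)-aH(-c)-bH(a)+aH(-b).
$$

Reflecting the three points leaves the imaginary part unchanged and reverses the sign of the real part. For either value of $\tau$, the sum is therefore

$$
i(a\sin sa+b\sin sb+c\sin sc)+\tau\big[-(b+c)Q(a)+(a+c)Q(b)+(b-a)Q(c)\big].
$$

On the other hand, (7) gives

$$
B=\frac16E\Big[i(a\sin sa+b\sin sb+c\sin sc)+\tau\big(bQ(b)+\gamma_cQ(c)\big)\Big].
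$$

Subtracting, $r(s)=E[\tau\varrho(s)]/6$, where

$$
\varrho(s)=-(b+c)Q(a)+2aQ(b)+\left(\frac{3a^2(b+c)}{c^2}-2a\right)Q(c), \tag{B.4}
$$

and $\varrho=0$ if $a=0$. Since $|\varrho'|\le Cc^2$, we may differentiate under the expectation. As $\varrho$ is even, we take $s>0$.

*Step 2: a bound for each triple.* Let $\ell(d)=d\min(1,sd)$. Let $D_j$ be the distance between the two points other than $X_j$, and define

$$
W=\sum_{j=1}^3|Z_j|^2\,\ell(D_j),\qquad V=\sum_{j=1}^3X_j^2\,\ell(D_j).
$$

We claim that

$$
|\varrho(s)|\le CW,\qquad|\varrho'(s)|\le C\sqrt{WV}. \tag{B.5}
$$

Both $W$ and $V$ are symmetric in the three points. We may thus relabel so that $X_2$ is the middle point and $|X_1-X_2|=a>0$. Then $D_1=b$, $D_2=c$ and $D_3=a$.

Suppose first that $sa\le1$. Let $S(x)=(\sin x)/x$. Differentiating (B.4) and using $c^2-b^2=a(b+c)$ gives

$$
\varrho'(s)=-s\Big[(b+c)a^2\big(S(sc)-S(sa)\big)-2ab^2\big(S(sc)-S(sb)\big)\Big].
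$$

For $x>0$ we have $|S(x)|\le1$ and $|S'(x)|\le\min(1/2,2/x)$. Hence

$$
|S(sc)-S(sa)|\le2\min(1,sb),\qquad|S(sc)-S(sb)|\le\frac{2a}{b}\min(1,sb).
$$

Since $b+c\le3b$, it follows that $|\varrho'(s)|\le10\,sa^2\ell(b)$. Because $\varrho(0)=0$ and $\ell(b)$ is nondecreasing in $s$, integration gives $|\varrho(s)|\le5s^2a^2\ell(b)$.

Now $sa\le1$ implies $sa\le C|e^{isa}-1|=C|Z_1-Z_2|$. Also $a=|X_1-X_2|$ and $\ell(b)\le\min\{\ell(D_1),\ell(D_2)\}$. Therefore

$$
s^2a^2\ell(b)\le CW,\qquad a^2\ell(b)\le2V,
$$

and (B.5) follows.

Suppose next that $sa>1$, so that $\ell(D_j)=D_j$ for all $j$. By (B.3), the three coefficients in (B.4) are at most $3b$, $2a$ and $2a$ in absolute value. For $d=|X_i-X_j|$,

$$
|Q(d)|=\tfrac12|Z_i-Z_j|^2\le|Z_i|^2+|Z_j|^2,\qquad|\sin sd|\le|Z_i|+|Z_j|.
$$

The first inequality gives

$$
|\varrho|\le Cb\big(|Z_1|^2+|Z_2|^2\big)+Ca\sum_j|Z_j|^2\le CW.
$$

The second gives

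$$
|\varrho'|\le Cac\Big(\sum_j|Z_j|^2\Big)^{1/2}=C\Big(ac^2\cdot a\sum_j|Z_j|^2\Big)^{1/2}.
$$

Since $a$ is the smallest of the $D_j$, we have $a\sum_j|Z_j|^2\le W$ and $ac^2\le2a(X_1^2+X_3^2)\le2V$. This proves (B.5).

*Step 3: expectations.* In the original labeling, $X_j$ is independent of $D_j$. Hence $EW=3u\,E\ell(|D|)$ and $EV=3E\ell(|D|)$. By the Cauchy–Schwarz inequality, $E\ell(|D|)\le\sqrt{2v}$ and $E\sqrt{WV}\le\sqrt{EW\cdot EV}$. Taking expectations in (B.5) completes the proof. ∎

The second lemma controls the frequencies at which $|\xi|$ is close to one. Its first step is a standard argument for concentration functions (Esseen, 1968).

**Lemma B.2.** *For every $m>0$,*

$$
\int e^{-mu(s)}\,\frac{v(s)}{s^2}\,ds\le\frac{C}{\sqrt m}.
$$

**Proof.** Let $T(d)=E[D^21\{|D|\le d\}]$, and fix $d>0$ with $T(d)>0$. Since $1-\cos x\ge x^2/3$ on $[-1,1]$, we have $u(s)\ge s^2T(d)/3$ for $|s|\le1/d$.

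The function $\sqrt{2u(s)}=(E|1-e^{isD}|^2)^{1/2}$ is even and subadditive. Let $I$ be a closed interval of length $1/d$, and let $s_0$ minimize $u$ on $I$. For $s\in I$,

$$
4u(s)\ge u(s-s_0)\ge(s-s_0)^2\,T(d)/3.
$$

Hence $\int_Ie^{-mu}\,ds\le\sqrt{12\pi/(mT(d))}$.

On $[j/d,(j+1)/d]$ and its reflection, $j\geq0$, we have $\min(d^2,s^{-2})\le d^2/\max(1,j)^2$. Summing over $j$,

$$
\int e^{-mu(s)}\min(d^2,s^{-2})\,ds\le\frac{Cd^2}{\sqrt{mT(d)}}.
$$

Now $v(s)/s^2=E\min(D^2,s^{-2})$, and $T(|D|)>0$ almost surely on $\{D\neq0\}$. Setting $d=|D|$ and taking expectations bounds the integral in the lemma by

$$
Cm^{-1/2}\int_{(0,\infty)}T^{-1/2}\,dT.
$$

The measure $dT$ has total mass $2$, and it gives mass at most $y$ to the set $\{T\le y\}$. The last integral is therefore at most $\int_0^2y^{-1/2}dy=2\sqrt2$. ∎

**Proof of Theorem 5.1.** Let $p=\omega-\int k_\delta\,\nu_G(d\delta)$, where $\omega$ and $k_\delta$ correspond to $F=G^{*n}$. By (1), inequality (5) follows from $\|p\|_1\le C/n$. Since $\|p\|_1\le2$, we may assume $n\ge3$.

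With $\psi=\xi^n$ and $\sigma^2=n$, (A.1) gives

$$
\hat p(s)=\frac{\xi(s)^{n-1}\,e(s)}{is},\qquad e=A-\xi B=Au+\xi r.
$$

By (B.2) and Lemma B.1,

$$
|e|\le Cu\sqrt v,\qquad|e'|=|A'u+Au'+\xi'r+\xi r'|\le C\sqrt{uv}.
$$

For $n\ge3$ we have $|\xi|^{n-2}=(1-u)^{(n-2)/2}\le e^{-nu/6}$. The function $y^ke^{-y/12}$ is bounded on $y\geq0$ for $k=1/2$, $1$ and $3/2$. Hence, for $s\ne0$,

$$
|\hat p(s)|\le Cu\,e^{-nu/6}\frac{\sqrt v}{|s|}\le\frac Cn\,e^{-nu/12}\frac{\sqrt v}{|s|}.
$$

Using also $|\xi'|\le\sqrt u$ and $u/|s|\le\sqrt u$,

$$
|\hat p'(s)|\le C\left(nu^{3/2}+u^{1/2}+\frac u{|s|}\right)e^{-nu/6}\frac{\sqrt v}{|s|}\le\frac C{\sqrt n}\,e^{-nu/12}\frac{\sqrt v}{|s|}.
$$

The function $\hat p$ is continuous on $\mathbb R$. It is continuously differentiable away from zero, with a derivative that is bounded because $v\le2s^2$. So it is absolutely continuous, and Lemma B.2 shows that it lies in $H^1$. By (A.2) and Lemma B.2,

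$$
\|p\|_1^2\le\|\hat p\|_2\,\|\hat p'\|_2\le\frac C{n^{3/2}}\int e^{-nu/6}\frac{v}{s^2}\,ds\le\frac C{n^2}.
$$

This proves (5). Together with (B.1), it gives the upper bound in (6).

For the lower bound, let $X_j=\pm1$ with equal probabilities, so that $\psi(s)=\cos^ns$. Proposition 5.1 with $s=n^{-1/2}\le1$ gives

$$
\Delta(G^{*n})\ge\cos^{n-1}(s)\left(\frac{\sin s}s-\cos s\right)\ge\left(1-\frac1{2n}\right)^{n-1}\left(\frac{s^2}3-\frac{s^4}{30}\right)\ge\frac{3}{20n}>\frac1{7n}.
$$

Finally, add to each $X_j$ an independent Student $t$ variable with three degrees of freedom, multiplied by $\lambda>0$. The resulting density is positive. It has bounded shift ratios, because the $t$ density does and convolution preserves this property. For fixed $n$ and $s$, the quantities $\psi(s)$, $\psi'(s)$ and $\sigma^2$ are continuous in $\lambda$ at zero. The lower bound from Proposition 5.1 therefore still exceeds $1/(7n)$ when $\lambda$ is small. ∎
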